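# The Limits of Confidence Reweighting in Linear-Gaussian Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence-based imitation learning reweights suboptimal demonstrations and imitates the result. We ask what the best possible weights can achieve on a finite dataset. We study nonnegatively weighted least-squares cloning of a linear policy, started at the demonstrator's mean policy and trained with step sizes that do not overshoot. States are independent Gaussians in dimension $d$, and actions have dimension $k$, where $k\le d\le\mathrm{poly}(k)$. The demonstrator has Gaussian noise and a bias of the same fixed size in every action direction.

Even an oracle's choice of a fixed confidence needs $e^{\Theta(k)}$ state-action pairs to remove a constant fraction of the loss due to the bias. A time-varying confidence needs $e^{\Omega(k/\log^*k)}$ pairs if no pair ever receives more than $1/((1+\varepsilon)d)$ of the weight. At the cap $1/d$ this barrier disappears: when $d\ge\widetilde\Omega(k^{5/2})$, there exists a confidence that changes only once and reaches a near-optimal policy from $\widetilde O(d^2)$ pairs. This last construction is not computationally efficient.

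## 1 Introduction

We consider learning from demonstrations whose quality varies and none of which comes from an optimal policy. Confidence-Aware Imitation Learning (CAIL), due to Zhang, Cao, Sadigh and Sui [1], attaches a confidence to each state-action pair. An inner loss imitates the reweighted data, and an outer loss, computed from rankings, tunes the confidence. Under an alignment condition and smoothness assumptions, they show that the outer loss decreases monotonically, and they give an $O(1/\sqrt T)$ stationarity rate. In their experiments the method also works when the optimal demonstrations are removed.

One could try to improve these results with more rankings, a better outer loss or a faster solver. Each of these affects the policy only through the confidence. Their common limit is therefore the performance of an oracle that knows the reward, inspects the dataset and chooses the weights. We study this oracle for linear-Gaussian demonstrations, with behavioral cloning as the inner algorithm.

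Lack of coverage does not settle the question. Ill-conditioned weights let least squares extrapolate exponentially far beyond the demonstrated actions. We show that one confidence cannot make use of this extrapolation, whereas two confidences in sequence can.

In the model of Section 3, with fixed bias and $d$ polynomial in $k$, our contributions are:

- **Fixed confidence.** With fewer than $e^{ck}$ pairs, every fixed confidence leaves almost the whole gap to the optimal policy, at every stopping time. The order of the exponent is tight.
- **Changing confidence.** The same holds for every schedule whose normalized weights are at most $1/((1+\varepsilon)d)$, up to a factor $\log^*k$ in the exponent.
- **An exponential separation.** If the bias is at least the noise level and $d\ge\widetilde\Omega(k^{5/2})$, a two-phase schedule with weights at most $1/d$ is near-optimal with $\widetilde O(d^2)$ pairs. The optimal fixed confidence, which is the target of the bi-level problem, can thus need exponentially more data than a schedule.

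We also show that a ranking of $O(dk)$ pairs suffices for a learner that is not restricted to reweighted cloning.

## 2 Related Work

**Learning from Suboptimal Demonstrations.** Reward-weighted regression [2], 2IWIL [3] and CAIL [1] imitate reweighted data. T-REX [4] instead learns a reward from rankings and optimizes it. Our lower bounds concern the first approach and do not depend on how the weights are computed.

**Bi-level Reweighting.** Ren et al. [5] learn sample weights from a validation loss. Ivanova and Ablin [6] show that warm-started solvers can drift to harmful sparse weights. Das et al. [7] show that a one-step look-ahead can converge to the wrong weights. In their examples good weights exist and the solver misses them. In Theorem 1 below, no good fixed weights exist.

**The Reach of Weighted Samples.** Chatterjee and Diaconis [8] determine the sample size needed by importance sampling, which is one particular weighting. Hayakawa et al. [9] study when some weighting matches a given vector exactly. Applied to gradients, this describes when a given parameter is an exact minimizer, but it does not exclude nearby minimizers. Hanneke et al. [10] ask how few selected points reproduce the performance of the full dataset, while our target differs from the full-data solution. Weighted least-squares solutions lie in the convex hull of the interpolants of subsets [11]. That description is too coarse here, because the interpolants can be exponentially large.

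**Schedules.** Iterative machine teaching [12] and data-ordering attacks [13] steer gradient descent through the choice of examples. Curricula can also reduce the cost of learning parities [14]. Our separation concerns dataset size for a convex inner loss, with unlimited training time and oracle weights on both sides. We know of no earlier separation of this kind.

## 3 Problem Setting

Let $8\le k\le d$. At every step of the MDP a fresh state $s\sim N(0,I_d)$ is drawn. The action $a\in\mathbb R^k$ earns reward $-|a-K^*s|^2$. The demonstrator plays $K^{\rm d}s$ plus $N(0,I_k)$ noise, and the learner starts at $K^{\rm d}$.

Subtract $K^{\rm d}s$ from all actions. The dataset then consists of $n$ independent pairs $(s_i,a_i)\sim N(0,I_{d+k})$, the learner starts at $\theta_0=0$, and the optimal policy is $\theta^*=K^*-K^{\rm d}$. We assume
$$\theta^*=RV,\qquad VV^\top=I_k,$$
so $R>0$ is the ratio of bias to noise in each action direction.

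We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The policy $s\mapsto\theta s$ has expected reward $-\|\theta-\theta^*\|^2$ per step, and we measure it by
$$\operatorname{gap}(\theta)=\|\theta-\theta^*\|^2/\|\theta^*\|^2 .$$
The demonstrator's mean policy has gap $1$.

A *confidence* is a probability vector $\beta\in\mathbb R^n$. The inner loss is
$$\mathcal L_{\rm in}(\theta,\beta)=\tfrac12\sum_i\beta_i|\theta s_i-a_i|^2 .$$
With $M_\beta=\sum_i\beta_is_is_i^\top$ and $Q_\beta=\sum_i\beta_ia_is_i^\top$, the policy update of CAIL becomes
$$\theta_{\tau+1}=\theta_\tau(I-\mu_\tau M_{\beta_\tau})+\mu_\tau Q_{\beta_\tau}.\tag{1}$$
A *run* is a finite sequence of these updates from $0$ in which $0<\mu_\tau\le1$ and $\mu_\tau M_{\beta_\tau}\preceq I$. Its *duration* is $\sum_\tau\mu_\tau$. The confidences, step sizes and stopping time may depend arbitrarily on the data and on $\theta^*$.

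## 4 The Reach of Confidence Reweighting

### 4.1 Theoretical Results

We first bound the oracle from below. All proofs are in the Appendix.

**Theorem 1 (Fixed Confidence).** *For every $\varepsilon\in(0,1)$ and $R>0$ there is $c>0$ such that the following holds. If $2d\le n\le e^{ck}$, then with probability at least $1-e^{-ck}$, every run with a constant confidence ends with $\operatorname{gap}(\theta)\ge1-\varepsilon$. On the same event, this bound holds for the minimum-norm minimizer of $\mathcal L_{\rm in}(\cdot,\beta)$, for every $\beta$.*

**Remark 1.** The theorem covers the global solution of the bi-level problem for every outer loss, including the true expected return. Smaller datasets are covered by assigning zero weights.

The exponent has the right order, and a randomized form of reward weighting [2] attains it.

**Proposition 1 (Tightness).** *For every $\varepsilon\in(0,1)$ and $R>0$ there is $C$ such that, if $n\ge de^{Ck}$, then with probability at least $0.9$ some confidence has a unique inner minimizer, and its gap is at most $\varepsilon$.*

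The practical version of CAIL changes the confidence after every gradient step. The next theorem covers this case when the confidence is not too concentrated. Here $\log^*$ is the iterated logarithm.

**Theorem 2 (Changing Confidence).** *For every $\varepsilon\in(0,1)$ and $R>0$ there is $c>0$ such that the following holds. If $2d\le n\le e^{ck/\log^*k}$, then with probability at least $1-e^{-ck}$, every run satisfying*
$$\max_{\tau,i}\beta_{\tau,i}\le\frac1{(1+\varepsilon)d}$$
*ends with $\operatorname{gap}(\theta)\ge1-\varepsilon$.*

**Remark 2.** The cap still allows a pair to receive $n/((1+\varepsilon)d)$ times the average confidence. The number of steps is unrestricted.

**Remark 3.** Both proofs use only two facts about the centered actions: they are independent of the states, and $|a_i|\le2\sqrt k$. The theorems therefore extend to mixtures of demonstrators that share a mean policy and have different noise distributions with these two properties.

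### 4.2 A Confidence That Changes Once

The cap in Theorem 2 cannot be relaxed to $1/d$, and Theorem 1 cannot be extended to two confidences.

**Theorem 3 (Two Phases).** *There is an absolute constant $C$ such that the following holds. Let $R\ge1$, $\varepsilon\in(0,1)$ and $\ell=\log(d/\varepsilon)$, and suppose*
$$d\ge Ck^2\big(\sqrt k\,\ell+\log R\big),\qquad n\ge Cd^2\ell^2/\varepsilon .$$
*With probability at least $0.9$ there are two sets of at least $d$ pairs each with this property. For every sufficiently small constant step size, some run that uses the uniform confidence on the first set, and then the uniform confidence on the second, ends with $\operatorname{gap}(\theta)\le\varepsilon$.*

For example, let $R=1$, $d=k^3$ and $n=k^7$, with $k$ large. On most datasets, every fixed confidence has gap at least $0.99$, while one change of confidence gives gap at most $0.01$.

**The Construction.** The first phase interpolates $d$ pairs whose states are nearly linearly dependent. They are selected so that the interpolant is close to a huge multiple of $\theta^*$ on the row space of $V$. It also has a huge error on the remaining state directions.

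The second phase trains on the pairs whose $|Vs_i|$ is below the population median. This shrinks the whole policy toward zero, but it shrinks the row space of $V$ slightly more slowly. We stop when the useful part has the right size, and by then the error is negligible.

**Remark 4.** The gap rises to $e^{\Omega(\sqrt k\,\ell)}$ before it falls. If the outer loss is the true gap, this run lies outside the monotone regime of [1, Theorem 1].

## 5 Comparison with Ranking-Based Learning

The lower bounds are not caused by a lack of information in rankings. Regard each pair as a one-step demonstration.

**Proposition 2 (Rankings Suffice).** *For every $R>0$ there is $C$ such that the following holds for $\varepsilon\in(0,1)$. Given $n\ge Cdk/\varepsilon$ centered pairs and their ranking by reward, a polynomial-time estimator has gap at most $\varepsilon$ with probability at least $0.9$.*

The estimator reads $\theta^*$ from the low-variance directions of the better half of the data, as in sliced average variance estimation [15].

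## 6 Conclusion

**Summary.** For linear-Gaussian cloning with fixed bias and polynomial state dimension, the optimal fixed confidence needs exponentially many demonstrations in the action dimension. Schedules with weights capped at $1/((1+\varepsilon)d)$ need nearly as many. If the bias is at least the noise level and the state dimension is large enough, one change of confidence with cap $1/d$ makes the requirement polynomial.

**Limitations and Future Work.** We analyze the CAIL framework with a cloning loss, not its adversarial implementation. The results are asymptotic, and we have not optimized their constants. Theorem 3 is an existence result: its first set is found among exponentially many candidates, and its first phase is very badly conditioned. We leave open whether an uncapped schedule can succeed with polynomial data while decreasing the gap monotonically, and whether the exponent $5/2$ is necessary.

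## References

[1] S. Zhang, Z. Cao, D. Sadigh, Y. Sui. Confidence-aware imitation learning from demonstrations with varying optimality. NeurIPS, 2021.

[2] J. Peters, S. Schaal. Reinforcement learning by reward-weighted regression for operational space control. ICML, 2007.

[3] Y.-H. Wu, N. Charoenphakdee, H. Bao, V. Tangkaratt, M. Sugiyama. Imitation learning from imperfect demonstration. ICML, 2019.

[4] D. Brown, W. Goo, P. Nagarajan, S. Niekum. Extrapolating beyond suboptimal demonstrations via inverse reinforcement learning from observations. ICML, 2019.

[5] M. Ren, W. Zeng, B. Yang, R. Urtasun. Learning to reweight examples for robust deep learning. ICML, 2018.

[6] A. Ivanova, P. Ablin. A challenge in reweighting data with bilevel optimization. arXiv:2310.17386.

[7] R. Das, N. Patel, M. Razaviyayn, V. Mirrokni. Less is more: convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510.

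[8] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.

[9] S. Hayakawa, T. Lyons, H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. Probab. Theory Related Fields, 2023.

[10] S. Hanneke, S. Moran, A. Shlimovich, A. Yehudayoff. Data selection for ERMs. arXiv:2504.14572.

[11] A. Ben-Tal, M. Teboulle. A geometric property of the least squares solution of linear equations. Linear Algebra Appl., 1990.

[12] W. Liu et al. Iterative machine teaching. ICML, 2017.

[13] I. Shumailov et al. Manipulating SGD with data ordering attacks. NeurIPS, 2021.

[14] E. Cornacchia, E. Mossel. A mathematical model for curriculum learning for parities. ICML, 2023.

[15] R. D. Cook, S. Weisberg. Discussion of "Sliced inverse regression for dimension reduction". JASA, 1991.

[16] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

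[17] A. Edelman. Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl., 1988.

[18] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge, 2019.

[19] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.

[20] H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.

[21] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.

[22] R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.

[23] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.

## Appendix A: Proofs

### A.1 Preliminaries

In this appendix $C$ and $c_0$ are positive absolute constants that may change between lines. Subscripts on $C$ show any further dependence. The matrices $S_J$ and $A_J$ have columns $s_i$ and $a_i$ for $i\in J$, and $L=\log n$. We use five published results.

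- **(F1)** [16, 17] With probability at least $1-2e^{-u^2/2}$, the singular values of a standard Gaussian $d\times m$ matrix lie in $[\,|\sqrt d-\sqrt m|-u,\ \sqrt d+\sqrt m+u\,]$. If $m=d$, then $\Pr(\sigma_{\min}\le x)\le Cx\sqrt d$.
- **(F2)** (Gaussian isoperimetry; see [16, 22].) If a set has standard Gaussian measure at least $1/2$, the distance to it exceeds $u$ with probability at most $e^{-u^2/2}$.
- **(F3)** (Concentration on $SO(d)$ [18].) Let $V$ be the first $k$ rows of a uniform rotation. Fix $G\in\mathbb R^{k\times d}$ and $Y\in\mathbb R^{d\times d}$ with $\|Y\|_{\rm op}\le1$. Each of the events $\langle G,V\rangle>u\|G\|$ and $\|VY\|>\sqrt{k/d}\,\|Y\|+u$ has probability at most $2e^{-c_0du^2}$.
- **(F4)** [19] Let $x_i\in\mathbb R^D$, $\beta\ge0$ and $\delta\in(0,1/2]$. There is $\beta'\ge0$ with at most $CD/\delta^2$ nonzero entries such that $(1-\delta)\sum\beta_ix_ix_i^\top\preceq\sum\beta'_ix_ix_i^\top\preceq(1+\delta)\sum\beta_ix_ix_i^\top$.
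- **(F5)** [20, 21] Any $N$ real polynomials of degree at most $D$ in $v$ variables take at most $(8eDN)^v$ sign patterns in $\{-,0,+\}^N$.

**Setup for the Lower Bounds.** An orthogonal change of the states preserves the law of the data and transforms all runs accordingly. The probabilities in Theorems 1 and 2 therefore do not depend on $V$. We take $V$ random as in (F3), independent of the data.

For a small $\eta\in(0,1/4]$, we will show that all the relevant endpoints satisfy
$$\langle\theta,V\rangle\le C\big(\sqrt{\eta k}\,\|\theta\|+\eta k\big).\tag{2}$$
This suffices, because (2) gives
$$1-\operatorname{gap}(\theta)=\frac{2R\langle\theta,V\rangle-\|\theta\|^2}{R^2k}\le C^2\eta+\frac{2C\eta}R,$$
which is at most $\varepsilon$ for a suitable $\eta=\eta(\varepsilon,R)$.

The constant $c$ of each theorem is chosen last. Since $1\le L\le ck$, a small $c$ also forces $k$ and $d$ to be large. We put $r=\lceil384L/\eta^2\rceil$ and may assume $r\le\eta k$. We work on the event that $|a_i|^2\le4k$ and $|s_i|^2\le4d$ for all $i$, which fails with probability at most $2ne^{-k/2}$.

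We will also use that a probability vector with entries at most $1/m$, for an integer $m$, is a mixture of uniform distributions on sets of size $m$.

**Lemma 1.** *Let $m=\lfloor(1-\eta)d\rfloor$ or $m=\lceil(1+\eta)d\rceil$. With probability at least $1-e^{-d}$, every $S_J$ with $|J|=m$ is within Frobenius distance $\sqrt{6dL}$ of a matrix whose $\min(m,d)$ singular values lie in $[\eta\sqrt d/4,\,3\sqrt d]$. In particular, at most $r$ singular values of $S_J$ are below $\eta\sqrt d/8$.*

*Proof.* We have $|\sqrt d-\sqrt m|\ge0.4\eta\sqrt d$. By (F1) with $u=2$, the stated set of matrices has Gaussian measure at least $1/2$. By (F2), each $J$ fails with probability at most $e^{-3dL}$, and there are at most $e^{2dL}$ sets $J$. The last claim follows from Mirsky's inequality, because each such singular value contributes at least $\eta^2d/64$ to the squared distance. ∎

**Lemma 2.** *Let $U\in\mathbb R^{k\times D}$ have orthonormal rows. Condition $x\sim N(0,I_D)$ on an event $\{|Ux|^2\le\omega\}$ of probability $q\in[1/3,2/3]$. Then $\mathbb Exx^\top=I-\gamma U^\top U$ with $c_0/\sqrt k\le\gamma\le3/4$. With probability at least $0.99$, the empirical second moment of $N\ge D$ independent samples is within $C\sqrt{D/N}$ of this matrix in operator norm.*

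*Proof.* Symmetry gives the form of the matrix, with $kq\gamma=\psi(q):=\mathbb E[(k-\chi_k^2)\mathbf 1\{\chi^2_k\le\omega\}]$. The function $\psi$ vanishes at $0$ and $1$. It is concave, because its derivative $k-\omega$ decreases in $q$. Its maximum is $\frac12\mathbb E|\chi_k^2-k|$, which lies in $[c_0\sqrt k,\sqrt{k/2}]$ by Hölder's inequality and the second and fourth moments. This gives both bounds on $\gamma$.

The conditioned law has density at most three times the Gaussian density, so it is sub-Gaussian. The last claim is the standard covariance estimate [22, Section 4.7]. ∎

### A.2 Proof of Theorem 1

We use Lemma 1 with $m=\lfloor(1-\eta)d\rfloor$. The first step finds a ridge penalty that affects few state directions, yet makes the solution bounded outside a few action directions.

**Lemma 3.** *There is a family of at most $n^d$ orthogonal projections on $\mathbb R^k$, determined by the data and each of corank at most $2r$, with the following property. For every confidence $\beta>0$, there are $P$ in the family and $\lambda>0$ such that*
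$$\operatorname{tr}\big[\lambda(\lambda I+M_\beta)^{-1}\big]\le67\eta d,\qquad \mathcal E:=\min_G\Big\{\sum_i\beta_i|Gs_i-Pa_i|^2+\lambda\|G\|^2\Big\}\le\Lambda^2k\lambda,$$
*where $\Lambda=C\eta^{-5/2}\ge1$.*

*Proof.* Choose $b>0$ with $\sum_i\min(\beta_i/b,1)=m$. Set $p_i=\min(\beta_i/b,1)/m$ and $\lambda=\eta^3mb$, and let $T$ index the $m$ largest weights. Then $\beta_i\ge mbp_i$ for all $i$, with equality outside $T$. The vector $p$ is a mixture of uniform distributions on $m$-sets.

The trace of the inverse is decreasing and convex, so Lemma 1 gives
$$\operatorname{tr}\big[\lambda(\lambda I+M_\beta)^{-1}\big]\le\max_{|J|=m}\operatorname{tr}\big[\eta^3(\eta^3I+S_JS_J^\top/m)^{-1}\big]\le(d-m+r)+64\eta d\le67\eta d.$$

Next take a singular value decomposition $S_T=\sum_j\sigma_ju_jv_j^\top$, and call $j$ *bad* if $\sigma_j<\eta\sqrt d/8$. Let $P_1$ project orthogonally to the at most $r$ vectors $A_Tv_j$ with $j$ bad. Define
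$$G_1=\sum_{j\text{ not bad}}\sigma_j^{-1}P_1A_Tv_ju_j^\top.$$
Then $G_1S_T=P_1A_T$ and $\|G_1\|\le16\sqrt k/\eta$.

Obtain $P$ by removing the top $r$ left singular directions of $G_1$ from the range of $P_1$, or all of them if the rank is smaller. Given the data, $P$ depends only on $T$. The matrix $G_2=PG_1$ satisfies $G_2S_T=PA_T$ and $\|G_2\|_{\rm op}\le\|G_1\|/\sqrt r$. For every $m$-set $J$, Lemma 1 gives
$$\|G_2S_J\|\le3\sqrt d\,\|G_2\|+\sqrt{6dL}\,\|G_2\|_{\rm op}\le4\sqrt d\,\|G_1\|.$$
Hence $\sum_ip_i|G_2s_i-Pa_i|^2\le Ck/\eta^2$. The residuals vanish on $T$, and $\beta_i=mbp_i$ elsewhere. Therefore $\mathcal E\le C(mb+\lambda)k/\eta^2\le Ck\lambda/\eta^5$. ∎

**Decomposing the Endpoint.** By continuity we may assume $\beta>0$, shrinking the step sizes slightly if necessary. Then $M=M_\beta$ is almost surely invertible. The claim about minimum-norm minimizers will follow because they are limits of runs.

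Let $t>0$ be the duration of the run. Take $P$ and $\lambda$ from Lemma 3, and define
$$G=PQ_\beta(\lambda I+M)^{-1},\qquad X=(I+tM)^{-1},\qquad Y=\lambda(\lambda I+M)^{-1}.$$
The matrix $G$ attains $\mathcal E$, so $\|G\|\le\Lambda\sqrt k$.

By (1), the endpoint is $\theta=Q_\beta M^{-1}(I-f(M))$, where $f(x)=\prod_\tau(1-\mu_\tau x)_+$. Almost everywhere on $[0,\infty)$ we have $|f'(x)|\le te^{1-tx}$. Define $\varphi:[0,1]\to[0,1]$ by $\varphi(1/(1+tx))=1-f(x)$ and $\varphi(0)=1$. It is $4$-Lipschitz, because $(1+z)^2e^{1-z}\le4$ for $z\ge0$. Since $I-Y=M(\lambda I+M)^{-1}$,
$$\theta=(I-P)\theta+P\theta Y+G\varphi(X).\tag{3}$$

**Covering the Triples $(G,X,Y)$.** Apply (F4) to the vectors $(s_i,a_i)$. Define $M',G',X',Y'$ from the sparse weights $\beta'$, keeping $P$, $\lambda$ and $t$ unchanged. Then $\|X'-X\|_{\rm op}$ and $\|Y'-Y\|_{\rm op}$ are at most $2\delta$.

Put $e_i=Pa_i-Gs_i$ and $H=G'-G$. The two normal equations give
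$$H(\lambda I+M')=\sum_i(\beta_i'-\beta_i)e_is_i^\top.$$
Both $e_i$ and $Hs_i$ are linear functions of $(s_i,a_i)$, so (F4) implies
$$\operatorname{tr}H(\lambda I+M')H^\top=\sum_i(\beta'_i-\beta_i)\langle e_i,Hs_i\rangle\le\delta\sqrt{\mathcal E\operatorname{tr}HMH^\top}\le\delta\sqrt{2\mathcal E\operatorname{tr}H(\lambda I+M')H^\top}.$$
Thus $\lambda\|H\|^2\le2\delta^2\mathcal E$, and $\|G'-G\|\le2\delta\Lambda\sqrt k$.

Now fix $P$ and the support of $\beta'$, for which there are at most $e^{C_\delta dL}$ choices. The matrices $G',X',Y'$ have at most $3d^2$ entries in total, each of absolute value at most $2\Lambda\sqrt k$. Each entry is a ratio of polynomials of degree at most $d$, with positive denominator. The variables are the nonzero entries of $\beta'/\lambda$ and $t\beta'$, of which there are at most $Cd/\delta^2$.

Compare every entry with every point of a grid of mesh $\delta/d$ covering its range. By (F5), these comparisons have at most $e^{C_{\eta,\delta}d\log d}$ outcomes. Two sparse triples with the same outcome differ by at most $\delta$ in Frobenius norm in each component.

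Keep one original triple for each choice of $P$, support and outcome that occurs. This gives a list of at most $e^{C_{\eta,\delta}dL}$ triples, determined by the data alone. Every $(G,X,Y)$ has a representative in the list with
$$\|G-\tilde G\|\le5\delta\Lambda\sqrt k,\qquad\|X-\tilde X\|_{\rm op}\le5\delta,\qquad\|Y-\tilde Y\|_{\rm op}\le5\delta.$$

**Concluding.** By the Arzelà–Ascoli and Weierstrass theorems, there is a finite set of polynomials, depending only on $\eta$, that approximates every possible $\varphi$ within $\eta/\Lambda$ on $[0,1]$. Each polynomial is Lipschitz in operator norm on matrices of norm at most one. We may therefore choose $\delta=\delta(\eta)\le\eta/5$ so that, for the polynomial $g$ approximating $\varphi$,
$$\|G\varphi(X)-\tilde Gg(\tilde X)\|\le2\eta\sqrt k,\qquad\|\tilde Gg(\tilde X)\|\le2\Lambda\sqrt k.$$

Apply (F3) with $u=\eta\sqrt k/\Lambda$ to all the matrices $\tilde Gg(\tilde X)$ and $\tilde Y$. For small $c$, the total failure probability is at most
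$$\exp\big(C_\eta dL-c_0dk\eta^2/\Lambda^2\big)\le e^{-d}.$$
Since $\|\tilde Y\|^2\le\operatorname{tr}\tilde Y\le67\eta d$, outside this event every run satisfies
$$\langle G\varphi(X),V\rangle\le4\eta k,\qquad\|VY\|\le C\sqrt{\eta k}.$$
Also $\|(I-P)V\|\le\sqrt{2r}\le\sqrt{2\eta k}$. Taking the inner product of (3) with $V$ proves (2). ∎

### A.3 Proof of Theorem 2

Take $\eta\le\varepsilon/2$ and $m=\lceil(1+\eta)d\rceil\le(1+\varepsilon)d$. Every allowed confidence is a mixture of uniform distributions on $m$-sets.

**Contraction.** Let $\kappa=\eta^2/128$. By Lemma 1, the $2r$ smallest eigenvalues of each $S_JS_J^\top/m$ sum to at least $\kappa r$. This sum is concave in the matrix, so the same bound holds for every allowed $M_\beta$. The product of the $2r$ largest singular values of $I-\mu M_\beta$ is therefore at most $e^{-\mu\kappa r}$. This quantity is submultiplicative, so any product $\Pi$ of these factors with total duration $t$ satisfies
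$$\sigma_{2r}(\Pi)\le e^{-\kappa t/2}.\tag{4}$$

By (F1) and a union bound, with probability at least $1-e^{-d}$ every set of $d$ states has least singular value at least $n^{-3d}$. On this event $M_\beta\succeq I/t_*$ for every allowed $\beta$, where $t_*=n^{7d}$.

**Growth.** Consider one update $Z\mapsto Z^+$ of the form (1). The squared norm of the gradient is at most $\|M_\beta\|_{\rm op}\sum_i\beta_i|Zs_i-a_i|^2$. Expanding the square and using $\mu\|M_\beta\|_{\rm op}\le1$ gives
$$\|Z^+\|^2\le\|Z\|^2-\mu\sum_i\beta_i\big(|Zs_i|^2-|a_i|^2\big)\le\|Z\|^2-\mu\operatorname{tr}ZM_\beta Z^\top+4\mu k.\tag{5}$$
So a run of duration $t$ ends with $\|Z\|^2\le4k\min(t,t_*)$.

**Old Steps Have Nearly Low Rank.** Define the *age* of a step as the total duration of the steps after it. Put $t_0=0$ and $t_{j+1}=e^{\kappa t_j/2}$ for $j\ge1$. Choose $t_1=t_1(\eta)\ge\eta^{-2}$ so large that $t_{j+1}\ge4t_j$ and $\kappa t_{j+1}/4\ge e^{\kappa t_j/4}$ for all $j\ge1$. Let $j_*\ge1$ be the first index with $t_{j_*+1}\ge t_*$. Since $d\le n\le e^k$, we have $j_*\le\log^*k+C$.

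For $j<j_*$, let block $j$ consist of the steps with age in $[t_j,t_{j+1})$. Its duration is at most $t_{j+1}+1\le2t_{j+1}$. Block $j_*$ contains all remaining steps.

Let $Z_j$ be the result of running block $j$ alone from zero. Let $\Pi_j$ be the product of the factors $I-\mu_\tau M_{\beta_\tau}$ that follow the block. Omitting empty blocks,
$$\theta=Z_0+\sum_{j=1}^{j_*}Z_j\Pi_j .$$
By (4) and (5), $\|Z_j\|^2\le8kt_{j+1}$ for all $j$, and $\sigma_{2r}(\Pi_j)\le1/t_{j+1}$ for $j\ge1$. Hence $\theta-Z_0$ is within distance
$$\sum_{j\ge1}\sqrt{8k/t_{j+1}}\le3\eta\sqrt k$$
of a matrix of rank at most $2rj_*$.

For small $c$ we have $2rj_*\le\eta^2k/t_1$. Splitting $\mathbb R^k$ into the column space of that matrix and its complement gives
$$\langle\theta-Z_0,V\rangle\le\sqrt{2rj_*}\,\big(\|\theta\|+\|Z_0\|\big)+3\eta k\le\eta\sqrt k\,\|\theta\|+6\eta k.\tag{6}$$

**Recent Steps Have a Short Description.** We apply Maurey's sampling method [23] to block $0$. Let $\delta=\eta^2/(768t_1)$ and $h=\delta/d$. Draw independent $N_{\tau,i}\sim\mathrm{Poisson}(\mu_\tau\beta_{\tau,i}/h)$, and from zero run
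$$\tilde Z^+=\tilde Z-h\sum_iN_{\tau,i}(\tilde Zs_i-a_i)s_i^\top.$$

Let $Z$ be the exact iterate and $E=\tilde Z-Z$. Given the past, $E^+$ has mean $E(I-\mu M_\beta)$, whose squared norm is at most $\|E\|^2-\mu\operatorname{tr}EM_\beta E^\top$. Its total variance is
$$h\mu\sum_i\beta_i|\tilde Zs_i-a_i|^2|s_i|^2\le8\delta\mu\operatorname{tr}EM_\beta E^\top+8\delta\mu\sum_i\beta_i|Zs_i-a_i|^2.$$
The first term on the right is absorbed by the decrease in the mean, because $8\delta\le1$. By (5), the quantities $\mu\sum_i\beta_i|Zs_i-a_i|^2$ sum to at most $32kt_1$ over the block. So at the end of the block, $\mathbb E\|E\|^2\le256\delta kt_1=\eta^2k/3$.

The expected number of sampled indices is at most $2t_1d/\delta$. By Markov's inequality, some outcome uses at most $6t_1d/\delta$ indices and has $\|\tilde Z-Z_0\|\le\eta\sqrt k$. Such a $\tilde Z$ is determined by the ordered list of indices and its division into steps. It therefore belongs to a list of at most $e^{C_\eta dL}$ matrices of norm at most $C_\eta\sqrt k$, determined by the data alone.

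For small $c$, (F3) shows that with probability at least $1-e^{-d}$, every member of the list has $\langle\tilde Z,V\rangle\le\eta k$. Thus $\langle Z_0,V\rangle\le2\eta k$. Together with (6), this proves (2). ∎

### A.4 Proof of Theorem 3

Choose coordinates so that $V=[I_k,0]$. For a set $T$ of $d$ pairs, write its interpolant as $\theta_T=A_TS_T^{-1}=[B_T,B_T']$, where $B_T$ is $k\times k$.

**Lemma 4.** *Suppose $\alpha\ge Ck^3$, $d\ge Ck^2\log\alpha$ and $n\ge Cd^2$. With probability at least $0.95$, some $T$ has $\|B_T-\alpha I\|\le k$ and $\|\theta_T\|\le C\alpha\sqrt d$.*

*Proof.* We use the second moment method.

*One set.* Let $\mathcal C(k,m)$ be the law of $AS^{-1}$, for independent standard Gaussian matrices of sizes $k\times m$ and $m\times m$. It is also the law of $\Gamma_0^{-1}\Gamma$, for independent standard Gaussian matrices of sizes $k\times k$ and $k\times m$. Indeed, the graph of either linear map is a uniform $m$-dimensional subspace of $\mathbb R^{m+k}$.

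In particular, $B_T\sim\mathcal C(k,k)$. Integrating out $\Gamma_0$ gives its density
$$z_k\det(I+BB^\top)^{-k},\qquad z_k=(2\pi)^{-k^2/2}\,\mathbb E|\det\Gamma_0|^k\ge(2\pi)^{-k^2/2}.$$
Call $T$ *good* if $B_T$ lies in the unit cube centered at $\alpha I$. This has probability
$$p\ge z_k(\alpha+k)^{-2k^2}.$$
By the assumption on $d$, we can make $\log(1/p)$ at most any desired constant multiple of $d$.

*Overlapping sets.* Condition on $j$ of the pairs in $T$, where $1\le j\le d/2$, and collect them in $S_0,A_0$. Put $\theta^0=A_0S_0^+$. Let the columns of $E$ be an orthonormal basis of the orthogonal complement of the conditioned states.

For each remaining pair, $E^\top s_i$ is standard Gaussian and is independent of $a_i-\theta^0s_i\sim N(0,D_1^2)$, where $D_1=(I+\theta^0\theta^{0\top})^{1/2}$. So $\theta_T=\theta^0+D_1W_0E^\top$ with $W_0\sim\mathcal C(k,d-j)$. By the second description of this law, $B_T$ is conditionally distributed as
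$$\theta^0V^\top+D_1WD_2,\qquad W\sim\mathcal C(k,k),\qquad D_2=(VEE^\top V^\top)^{1/2}\preceq I.$$
The matrix $D_2$ is almost surely invertible. Using $\det(I+WW^\top)\ge(\det W)^2$, the conditional density at $B$ is at most
$$z_k(\det D_1\det D_2)^k\,|\det(B-\theta^0V^\top)|^{-2k}\le z_k\,e^{k\|\theta^0\|^2/2}\,|\det(B-\theta^0V^\top)|^{-2k}.$$

By (F1), except with probability $Ce^{-c_0d}$, we have $\sigma_{\min}(S_0)\ge\sqrt d/4$ and $\|A_0\|_{\rm op}\le2\sqrt d$. Then $\|\theta^0\|_{\rm op}\le8$ and $\|\theta^0\|^2\le16\|A_0\|^2/d$. The conditional probability that $T$ is good is then at most
$$p\,e^{8k\|A_0\|^2/d}\Big(\frac{\alpha+k}{\alpha-k-8}\Big)^{2k^2}\le2p\,e^{8k\|A_0\|^2/d}.$$
Since $\|A_0\|^2\sim\chi^2_{kj}$, two sets sharing exactly $j$ pairs are both good with probability at most
$$4p^2(1-32k/d)^{-kj/2}+Ce^{-c_0d}\le(4e^j+1)p^2\le14^jp^2.$$
The bound $14^jp^2$ also holds for $j=0$ by independence, and for $j>d/2$ because then $1/p\le14^j$.

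*Counting.* Form $d$ disjoint groups of $q=\lfloor n/d\rfloor$ pairs. Let $N$ count the good sets that take one pair from each group. The overlap of two random such sets is $\mathrm{Binomial}(d,1/q)$, so
$$\mathbb EN^2/(\mathbb EN)^2\le(1+13/q)^d\le1.001.$$
By Chebyshev's inequality, $N\ge\mathbb EN/2$ with probability at least $0.99$.

*The remaining columns.* In law, $[B_T,B'_T]=\Gamma_0^{-1}[\Gamma_1,\Gamma_2]$. The Wishart matrix
$$\Sigma=\Gamma_0\Gamma_0^\top+\Gamma_1\Gamma_1^\top=\Gamma_0(I+B_TB_T^\top)\Gamma_0^\top$$
is independent of the row space of $[\Gamma_0,\Gamma_1]$, and hence of $B_T$. We have $\mathbb E\operatorname{tr}\Sigma^{-1}=k/(k-1)\le2$ and $\|\Gamma_0^{-1}\|^2\le(1+\|B_T\|_{\rm op}^2)\operatorname{tr}\Sigma^{-1}$. Therefore
$$\mathbb E\big[\|B'_T\|^2\mid B_T\big]\le2d\,(1+\|B_T\|_{\rm op}^2).$$
For a large enough $C$, the expected number of counted good sets with $\|\theta_T\|>C\alpha\sqrt d$ is at most $\mathbb EN/100$. With probability at least $0.98$ there are fewer than $\mathbb EN/2$ of them. So with probability at least $0.95$, some good set satisfies the norm bound. ∎

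**The Two Phases.** The second confidence is uniform on the pairs for which $|Vs_i|^2$ is at most the median of $\chi_k^2$. With probability at least $0.99$ there are at least $n/4\ge d$ such pairs. Apply Lemma 2 to $x=(s,a)$ with $U=[V,0]$. Except with a further probability $0.01$, the matrices $M,Q$ of this confidence satisfy
$$\|M-\bar M\|_{\rm op}\le\zeta,\qquad\|Q\|_{\rm op}\le\zeta,$$
where $\zeta=C\sqrt{d/n}$ and $\bar M=\operatorname{diag}((1-\gamma)I_k,\,I_{d-k})$.

Set $t=C_1\sqrt k\,\ell$ for a large absolute constant $C_1$, and $\alpha=Re^{(1-\gamma)t}$. If the constant in the theorem is large enough, Lemma 4 applies and $t\zeta\le1/8$. The first confidence is uniform on the set $T$ from that lemma.

For every sufficiently small step size $\mu$, a long enough first phase ends arbitrarily close to $\theta_T$. As $\mu\to0$, a second phase of $\lfloor t/\mu\rfloor$ steps from $\theta_T$ converges to
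$$\bar\theta=\theta_Te^{-tM}+QM^{-1}(I-e^{-tM}).$$
We have $\theta_Te^{-t\bar M}=(R/\alpha)[B_T,\ e^{-\gamma t}B'_T]$ and $\|M^{-1}\|_{\rm op}\le8$. Duhamel's formula gives
$$\|e^{-tM}-e^{-t\bar M}\|_{\rm op}\le t\zeta e^{-t(1-\gamma-\zeta)}\le2t\zeta R/\alpha.$$
Combining these bounds,
$$\frac{\|\bar\theta-\theta^*\|}{R\sqrt k}\le\frac{\sqrt k}\alpha+C\sqrt d\,e^{-\gamma t}+C\sqrt{d/k}\;t\zeta+\frac{8\zeta}R.$$
Since $\alpha\ge e^{t/4}$ and $\gamma t\ge c_0C_1\ell$, the first two terms are each at most $\sqrt\varepsilon/8$ for large $C_1$. The last two are each at most $CC_1\ell d/\sqrt n\le\sqrt\varepsilon/8$. Thus $\operatorname{gap}(\bar\theta)\le\varepsilon/4$, which leaves room for both limiting approximations. ∎

### A.5 Proofs of the Propositions

*Proof of Proposition 1.* Keep pair $i$ independently with probability $\exp(-\nu|a_i-\theta^*s_i|^2/2)$. The overall acceptance probability is $(1+\nu(1+R^2))^{-k/2}$. The kept pairs are independent and jointly Gaussian, with
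$$a\mid s\sim N\Big(\frac\nu{1+\nu}\theta^*s,\ \frac I{1+\nu}\Big),\qquad\operatorname{Cov}(s)^{-1}\preceq(1+R^2)I.$$
By the inverse Wishart mean, least squares on $N>d+1$ kept pairs has expected gap at most
$$\frac1{(1+\nu)^2}+\frac{(1+R^2)\,d}{R^2(N-d-1)}.$$
Choose $\nu=C_\varepsilon$ and $N=C_{\varepsilon,R}\,d$ so that this is at most $\varepsilon/20$. If $n\ge de^{C_{\varepsilon,R}k}$, at least $N$ pairs are kept with probability at least $0.95$. Put the uniform confidence on the first $N$ of them and apply Markov's inequality. ∎

*Proof of Proposition 2.* Let $x=(s,a)$ and $U=[-\theta^*,I]/\sqrt{1+R^2}$, which has orthonormal rows. The reward is $-(1+R^2)|Ux|^2$.

Let $\omega$ be the $(\lfloor n/2\rfloor+1)$-th smallest value of $|Ux_i|^2$. With probability at least $0.99$, $\Pr(\chi^2_k\le\omega)\in[1/3,2/3]$. Given $\omega$, the best $\lfloor n/2\rfloor$ pairs, in random order, are independent samples from the law in Lemma 2.

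Let $\hat\Pi$ project onto the bottom $k$ eigenvectors of their empirical second moment. The population eigengap is $\gamma\ge c_0/\sqrt k$. With probability at least $0.99$, Lemma 2 and the Davis–Kahan theorem give
$$\|\hat\Pi-U^\top U\|_{\rm op}\le C\sqrt{dk/n}.$$
The lower-left and lower-right blocks of $U^\top U$ are $-\theta^*/(1+R^2)$ and $I/(1+R^2)$. So for $n\ge C_Rdk$, the estimator $\hat\theta=-\hat\Pi_{22}^{-1}\hat\Pi_{21}$ satisfies $\|\hat\theta-\theta^*\|_{\rm op}\le C_R\sqrt{dk/n}$. The claim follows from $\operatorname{gap}(\hat\theta)\le\|\hat\theta-\theta^*\|_{\rm op}^2/R^2$. ∎
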